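\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}{\textbf{Proposition}}[section]
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{example}{\textbf{Example}}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\Hd}{\mathcal D}
\newcommand{\gp}{\mathfrak p}
\newcommand{\poly}{{\rm poly}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\fin}{\hfill$\blacktriangleleft$}

\begin{document}
\title{High-gain observers without normal forms: a necessary and sufficient condition for input-independent observer metrics of analytic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
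We characterize the real-analytic systems which admit local high-gain observers with a smooth input-independent Lyapunov function, on compact subanalytic sets of states and inputs. The number of outputs is arbitrary and no constant-rank assumption is made. A finite iteration of asymptotic symmetries decides between two cases. In the first, an input-independent output injection in the given coordinates achieves any rate, with gain, overshoot and inverse convergence radius polynomial in the rate. In the second, the overshoot guaranteed by any such Lyapunov function is at least exponential in the rate. For single-output input-affine systems with a convex input set, the first case is equivalent to uniform infinitesimal observability, singular points included, and necessity needs no Lyapunov function. For systems with linear output and bounded, possibly scheduled, Jacobian, the same test gives global observers. Examples show that neither triangular coordinates nor a single linear dilation can replace the iteration.
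\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hich} nonlinear systems have a high-gain observer (HGO)? For one output, and away from a singular set, the answer is classical. Observability for every input forces a triangular form, and the triangular form yields an arbitrarily fast observer whose gain and Lyapunov function do not depend on the input \cite{GB,GHO,GK}. At singular points the triangular form may fail to be Lipschitz \cite{BPAH}.

For several outputs there is a list of sufficient structures: coupled integrator chains \cite{BH,HBB}, cascades of triangular blocks \cite{SSS}, and block-triangular forms with a cone condition \cite{HF}. To our knowledge no necessary and sufficient condition is available. The Riemannian approach \cite{SP1,SP2} expresses convergence without coordinates, as a differential inequality for a metric, and constructs such metrics for strongly differentially observable autonomous systems. With inputs, one metric has to serve a whole family of vector fields.

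Battilotti \cite{Bat} recently proposed replacing structural assumptions by a one-parameter group, an {\sl asymptotic symmetry}, under which the system tends to a simpler detectable one. This recovers the performance of HGOs, but the existence of the group is a hypothesis. We ask how far the idea reaches. A single linear dilation turns out not to be enough. If, however, whatever one asymptotic system detects is treated as a new output and the construction is repeated, the method becomes complete for input-independent metrics.

Our results, for analytic data on compact subanalytic sets, are the following:

\noindent - in Section \ref{S3} we define this iteration. It stops after finitely many steps, having either detected every error direction or found an obstruction which we call a {\sl blind bundle},

\noindent - in Section \ref{S41} we prove the main result (Theorem \ref{T1}). Without a blind bundle there are observer metrics of every rate $\lambda$, with conditioning polynomial in $\lambda$. With a blind bundle the conditioning of every such metric is at least exponential in $\lambda$,

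\noindent - in Section \ref{S42} we deduce a necessary and sufficient condition for locally convergent HGOs with a smooth input-independent Lyapunov function, for any number of outputs (Theorem \ref{T2}),

\noindent - in Section \ref{S43} we show that for one output, affine inputs and a convex input set the condition is uniform infinitesimal observability (Theorem \ref{T3}). As far as local convergence is concerned, this carries the classical theory across its singular set,

\noindent - in Section \ref{S44} we obtain global observers, for bounded or unbounded solutions, when the output is linear and the Jacobian is bounded (Theorem \ref{T4}). Three examples show that the condition is not implied by uniform observability, and implies neither a block-triangular form with the cone condition nor a suitable linear dilation.

The restrictions should be kept in mind. For several outputs our necessity statement concerns observers with an input-independent $C^3$ Lyapunov function. It does not cover nonsmooth Lyapunov functions, or Riccati gains computed from the input history. Unknown disturbances are not considered.

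Several tools are borrowed. The metric inequality and its necessity come from \cite{SP1}. The iteration is modeled on the zero dynamics algorithm \cite{Isi} and on facial reduction in convex programming \cite{BW}, and its multipliers are combined as in nested Matrosov theorems \cite{LPPT}. Subanalytic stratifications were used for observability in \cite{Sus,GK}. For single-input linear systems with independent uncertain entries, a structural characterization of quadratic stabilizability is given in \cite{Wei}.

We consider systems
\begin{equation}\label{plant}
D_t x=F(x,u),\qquad y=H(x),
\end{equation}
with state $x\in\R^n$, output $y\in\R^p$ and a known measurable input with values in $\U\subset\R^m$. Estimates are required for as long as $x(t)$ stays in a set $\X$, which need not be invariant.

\section{Notation}\label{S2}

\noindent$\blacktriangleright$ ({\sl matrices}). $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, $\otimes$ the Kronecker product and ${\mathbb S}_+(n)$ the set of symmetric positive definite matrices. $\partial_f$ is the derivative in the direction $f$. $\|P\|_{C^2}$ is the supremum of the norms of $P$ and of its first and second derivatives. $\poly(\lambda)$ stands for a bound $c\lambda^\nu$, with constants independent of $\lambda$ which may change from line to line.

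\noindent$\blacktriangleright$ ({\sl definable sets}). Definable means globally subanalytic. Semialgebraic sets, compact subanalytic sets and restrictions of analytic maps to compact balls are definable. We use the following facts \cite{DM}.

(D1) Sets and maps obtained from definable ones by first-order formulas are definable.

(D2) A definable family of nonempty sets has a definable selection.

(D3) Let finitely many definable maps be given on a definable set $\B$ of dimension $d$. There is a definable analytic submanifold $S\subset\B$ of pure dimension $d$, open in $\B$ and with $\dim(\B\setminus S)<d$, on which the maps are analytic. It has finitely many components, all definable.

(D4) A definable function $g:(0,1]\to\R$ satisfies $|g(\varepsilon)|\le\poly(1/\varepsilon)$ for all small $\varepsilon$.

\section{Iterated asymptotic symmetries}\label{S3}

\subsection{Error models and metrics}

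An {\sl error model} is a system
\begin{equation}\label{model}
D_ts=F(s,u),\quad D_tv=A(s,u)v,\quad \eta=C(s)v,
\end{equation}
with scheduling variable $s\in\X\subset\R^l$, $l\ge0$, error $v\in\R^n$, output $\eta\in\R^p$ and $u\in\U$. The main instance is the {\sl variational model} of \eqref{plant}, where $s=x$, $A=\partial F/\partial x$ and $C=\partial H/\partial x$. The following holds throughout.

\textbf{\emph{Assumption A}}: $F$, $A$ and $C$ are real analytic. $\X$ and $\U$ are nonempty, compact and subanalytic.\fin

The derivative of a function $\phi(s,v)$ along \eqref{model} is denoted by $L_u\phi=\frac{\partial\phi}{\partial s}F+\frac{\partial\phi}{\partial v}Av$.

\begin{definition}
(\textit{Observer metrics}). A {\sl $(\lambda,\mu)$-metric} is a $C^1$ map $P$ from a neighborhood of $\X$ to ${\mathbb S}_+(n)$ such that $I\le P\le\mu^2I$ on $\X$ and
\begin{equation}\label{metric}
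L_u(v^\top Pv)\le-2\lambda\,v^\top Pv
\end{equation}
for all $s\in\X$, $u\in\U$ and $v\in\ker C(s)$.\fin
\end{definition}

The size of $\mu$ matters. The model $D_ts=1$, $D_tv=0$, $\eta=0$ on $\X=[0,1]$ is unobservable, yet $P=e^{2\lambda(1-s)}$ is a $(\lambda,e^\lambda)$-metric for every $\lambda>0$.

\subsection{The asymptotic system along a bundle}

A {\sl bundle} consists of an analytic submanifold $S\subset\R^l$ and subspaces $\N_s\subset\R^n$, $s\in S$, such that the orthogonal projector $\Pi(s)$ onto $\N_s^\perp$ is analytic. It represents the errors not yet detected. Let $\pi$ be the nearest-point retraction of a neighborhood of $S$ onto $S$, and define
\begin{equation}\label{G}
G(s)v=\begin{pmatrix}(s-\pi(s))\otimes v\\ \Pi(\pi(s))v\end{pmatrix},\qquad M=\partial_FG+GA .
\end{equation}
For $v\ne0$, the {\sl virtual output} $\zeta=G(s)v$ vanishes exactly when $s\in S$ and $v\in\N_s$. Its derivative is $L_u\zeta=M(s,u)v$. At $s\in S$, split $F=F^\parallel+F^\perp$ into its parts tangent and normal to $S$. Then
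\begin{equation}\label{M}
M(s,u)v=\begin{pmatrix}F^\perp\otimes v\\ (\partial_{F^\parallel}\Pi+\Pi A)v\end{pmatrix}.
\end{equation}

Consider the one-parameter group
\[
(t_\gp,s_\gp,v_\gp,\zeta_\gp)=(e^{\gp}t,\;s,\;e^{-2\gp}v,\;e^{-\gp}\zeta).
\]
It gives $D_{t_\gp}s_\gp=e^{-\gp}F$, $D_{t_\gp}v_\gp=e^{-\gp}Av_\gp$, $D_{t_\gp}\zeta_\gp=Mv_\gp$ and $Gv_\gp=e^{-\gp}\zeta_\gp$. As $\gp\to+\infty$ these equations tend to the {\sl asymptotic system}
\begin{equation}\label{asy}
D_ts=0,\quad D_tv=0,\quad D_t\zeta=M(s,u)v,\quad v\in\N_s .
\end{equation}
This is an asymptotic symmetry in the spirit of \cite{Bat}, except that it contracts the errors and leaves $s$ fixed. The next definition identifies what \eqref{asy} fails to detect.

\begin{definition}
(\textit{Balanced ensembles}). A finite family $(u_j,v_j)\in\U\times\N_s$ is a {\sl balanced ensemble} at $s\in S$ if
\begin{equation}\label{bal}
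\sum_jM(s,u_j)v_jv_j^\top=0 .
\end{equation}
The {\sl hidden subspace} $\Hd_s\subset\N_s$ is the span of all the vectors occurring in balanced ensembles at $s$.\fin
\end{definition}

By separation, $\Hd_s=0$ if and only if some matrix $\alpha$ satisfies $v^\top\alpha M(s,u)v<0$ for all $u\in\U$ and $0\ne v\in\N_s$. This is a cone condition of the type used in \cite{HF}.

\begin{remark}
({\sl Coordinate-free form}). Let $c(s)$ be a $C^1$ row vector, defined near $S$, which annihilates the bundle. Then $c=c\Pi$ on $S$, so for $v\in\N_s$
\[
L_u(cv)=(\partial_{F^\perp}c)v+c\,(\partial_{F^\parallel}\Pi+\Pi A)v .
\]
This is a linear function of $M(s,u)v$ whose coefficients depend on $s$ only. The rows of $G$ are themselves such row vectors. Hence \eqref{bal} holds if and only if
\begin{equation}\label{bal2}
\sum_j L_{u_j}(cv)\big|_{(s,v_j)}\,v_j^\top=0\quad\text{for every such }c .
\end{equation}
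In particular $\Hd_s$ does not depend on the coordinates.\fin
\end{remark}

\begin{definition}
(\textit{Blind bundles}). A bundle over a nonempty $S\subset\X$ is {\sl blind} if $0\ne\N_s\subset\ker C(s)$ on $S$, and there is a balanced ensemble $(u_j(s),v_j(s))$, analytic in $s\in S$, whose vectors span $\N_s$ at every $s$.\fin
\end{definition}

\subsection{The iteration}\label{S33}

A {\sl linear set} is a closed definable set $\N\subset\X\times\R^n$ whose fibers $\N_s$, $s\in\X$, are subspaces. Its {\sl base} $\B=\{s:\N_s\ne0\}$ is compact. Start from
\[
\N^1=\{(s,v):s\in\X,\ C(s)v=0\}
\]
and repeat the following while the base of $\N=\N^k$ is nonempty.

\noindent(i) Choose $S\subset\B$ as in (D3), on which $\N_s$ and $\Hd_s$ form bundles and $\Hd_s$ is spanned by a definable analytic balanced ensemble.

\noindent(ii) If $\Hd_s=\N_s$ on a component of $S$, stop: this component carries a definable blind bundle.

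\noindent(iii) Otherwise set $\N^{k+1}_s=\Hd_s$ for $s\in S$, and $\N^{k+1}_s=\N^k_s$ for $s\notin S$.

Thus singular points are postponed, and are treated later as submanifolds of lower dimension.

\begin{proposition}\label{P1}
The iteration is well defined. After at most $n(l+1)$ steps it reaches either $\X\times\{0\}$ or a blind bundle.\fin
\end{proposition}

All proofs are in the Appendix. If $l=0$ and $A(\U)$ is a polytope with vertices $A_j$, each step is a semidefinite problem. Indeed $\N^{k+1}$ is the largest range of $\sum_jX_j$ over the matrices $X_j\ge0$ with range in $\N^k$ and $\sum_j\Pi A_jX_j=0$.

\begin{example}\label{E1}
({\sl A rotating coupling}). Let $y=(x_1,x_2)$ and
\begin{equation}\label{ex1}
\begin{aligned}
D_tx_1&=x_3+ux_4, & D_tx_3&=x_4,\\
D_tx_2&=-ux_3, & D_tx_4&=\varphi(t,x),
\end{aligned}
\end{equation}
where $\varphi$ is $C^1$, $|u|\le R$ and $\|\partial\varphi/\partial x\|\le R$ for some $R>0$. Take $l=0$ and let $A$ range over the Jacobians allowed by these bounds. On $\N^1=\{v_1=v_2=0\}$ we have $(Av)_1v_3+(Av)_2v_4=v_3^2$, so every vector in a balanced ensemble has $v_3=0$. The fourth basis vector, with $u=0$, is balanced. Hence $\N^2=\{v_1=v_2=v_3=0\}$. On $\N^2$ we have $(Av)_3v_4=v_4^2$, so $\N^3=0$.\fin
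\end{example}

\begin{example}\label{E2}
({\sl A non-involutive hidden distribution}). Let $q,w\in\R^2$, $\tau(\theta)=(\cos\theta,\sin\theta)^\top$, $|u|\le1$ and
\begin{equation}\label{ex2}
D_tq=w+u\tau(\theta),\quad D_tw=\tau(\theta),\quad D_t\theta=1,\quad y=q .
\end{equation}
Write $v=(v_q,v_w,v_\theta)$ and $\tau'=d\tau/d\theta$. The variational model satisfies
\begin{gather*}
\tau^\top L_uv_q=\tau^\top v_w,\qquad L_u(\tau^\top v_w)=\tau'^\top v_w,\\
L_u(\tau'^\top v_w)=v_\theta-\tau^\top v_w .
\end{gather*}
On a blind bundle $v_q=0$. By \eqref{bal2}, the sums over the ensemble of the squares of $\tau^\top v_w$, then of $\tau'^\top v_w$, then of $v_\theta$, vanish in turn. So there is no blind bundle, whatever $\X$ is.

Over an open set, each vector $(0,-u\tau',1)$ is balanced for the bundle $\ker C$. The first hidden distribution is therefore $\{v_q=0,\ \tau^\top v_w=0\}$, which is not involutive.\fin
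\end{example}

\section{Symmetry-based observers}\label{S4}

\subsection{The alternative}\label{S41}

\begin{theorem}\label{T1}
Under Assumption A exactly one of the following holds.

\noindent(I) There is no blind bundle, and the iteration reaches $\X\times\{0\}$ whatever choices are made. There is $\nu>0$ such that, for each $\lambda\ge2$, there are a $C^3$ map $P:\R^l\to{\mathbb S}_+(n)$ and $\rho\in(0,\lambda^\nu]$ with $P\ge I$, $\|P\|_{C^2}\le\lambda^\nu$ and
\begin{equation}\label{lmi}
\partial_FP+P(A-K_\lambda C)+(A-K_\lambda C)^\top P\le-2\lambda P
\end{equation}
on $\X\times\U$, where $K_\lambda=\rho P^{-1}C^\top$.

\noindent(II) There is a blind bundle, and the iteration finds one. There are $c,T>0$ such that every $(\lambda,\mu)$-metric with $\lambda>0$ satisfies
\begin{equation}\label{exp}
\mu\ge c\,e^{\lambda T}.
\end{equation}
If there is a blind bundle over a single point, the rates $\lambda$ of all metrics are bounded above.\fin
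\end{theorem}

In case (I), $P$ is a $(\lambda,\lambda^{\nu/2})$-metric. So there is no intermediate behavior: metrics with subexponential conditioning can always be replaced by metrics with polynomial conditioning.

\subsection{Observers in the given coordinates}\label{S42}

An {\sl observer} for \eqref{plant} is a system
\begin{equation}\label{obs}
D_t\widehat x=F(\widehat x,u)+\kappa(\widehat x,y,u),
\end{equation}
with $\kappa$ of class $C^1$ and $\kappa(x,H(x),u)\equiv0$. Let $e=\widehat x-x$.

\begin{definition}
(\textit{Performance and certificates}). The observer has {\sl performance} $(\lambda,\mu,r)$, with $r>0$, if
\[
|e(t)|\le\mu\, e^{-\lambda t}|e(0)|
\]
for all inputs with values in $\U$, whenever $|e(0)|\le r$ and $x([0,t])\subset\X$. The performance is {\sl certified} if there is a $C^3$ function $V(x,e)$ on a neighborhood of $\X\times\{0\}$ such that $|e|^2\le V\le\mu^2|e|^2$ there, and $D_tV\le-2\lambda V$ for $x\in\X$, $u\in\U$ and small $e$.\fin
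\end{definition}

\begin{theorem}\label{T2}
Let the variational model of \eqref{plant} satisfy Assumption A. The following are equivalent.

\noindent(a) The variational model has no blind bundle.

\noindent(b) There is $\nu>0$ such that, for each $\lambda\ge2$, some $C^3$ gain $K_\lambda$ with $\|K_\lambda\|\le\lambda^\nu$ on $\X$ gives the observer
\begin{equation}\label{hgo}
D_t\widehat x=F(\widehat x,u)+K_\lambda(\widehat x)\,(y-H(\widehat x))
\end{equation}
the certified performance $(\lambda,\lambda^\nu,\lambda^{-\nu})$.

\noindent(c) There is a sequence of observers \eqref{obs} with certified performances $(\lambda_k,\mu_k,r_k)$ such that $\lambda_k\to+\infty$ and $(\ln\mu_k)/\lambda_k\to0$.\fin
\end{theorem}

Condition (c) is a weak form of tunability: it says that $\mu_ke^{-\lambda_kt}\to0$ for every $t>0$. It allows nonlinear, input-dependent corrections of any size, and arbitrarily small radii.

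\begin{remark}
({\sl Fixed radius and finite-time convergence}). The radius in (b) shrinks with $\lambda$, but the gain can be raised gradually. For $k=k_0,k_0+1,\dots$, with $k_0\ge1$, run \eqref{hgo} with $\lambda=2^k$ for a time $\tau_k=\nu(k+2)2^{-k}\ln2$. Suppose that $x(t)$ stays in $\X$. If $|e|\le2^{-2\nu k}$ at the start of stage $k$, then $|e|\le2^{-\nu k}$ during it and $|e|\le2^{-2\nu(k+1)}$ at its end.

Hence every initial error of size at most $2^{-2\nu k_0}$ tends to zero by the time $\sum_{k\ge k_0}\tau_k$, which is arbitrarily small for large $k_0$. Stopping the schedule at any stage reaches an arbitrarily large rate from a radius independent of that rate.\fin
\end{remark}

\textbf{\emph{Example}} \emph{\ref{E2}} \textbf{\emph{(cont'ed)}}. System \eqref{ex2} has the observers \eqref{hgo} on every ball $\X$. Compare it with the block-triangular forms $D_tz^i=F^i(z^1,\dots,z^{i+1},u)$, $y=z^1$, in which $\partial F^1/\partial z^2$ satisfies the cone condition. Their first hidden distribution is $\{v^1=0,\ v^2=0\}$, which is involutive. So \eqref{ex2} cannot be put in such a form on any open set.\fin

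\subsection{One output, singular points included}\label{S43}

Call the error model {\sl uniformly observable} if every solution of \eqref{model} on an interval $[0,\tau]$, $\tau>0$, with $s(t)\in\X$, $u(t)\in\U$ and $\eta\equiv0$, has $v\equiv0$. For the variational model this is the uniform infinitesimal observability of \cite{GK}, restricted to $\X$ and $\U$.

\begin{theorem}\label{T3}
In addition to Assumption A, let $p=1$, let $\U$ be convex, and let $F$ and $A$ be affine in $u$. Then there is no blind bundle if and only if the error model is uniformly observable.

For the variational model, these properties are equivalent to (a)--(c) of Theorem \ref{T2}, and also to (c) without the requirement that the performances be certified.\fin
\end{theorem}

No rank condition on $H$ or on its Lie derivatives is imposed. The simplest singular case is $D_tx=1+u$, $y=x^3$, $|u|\le\frac12$, on $\X=[-1,1]$. Here the base of $\N^1$ is $\{0\}$, and the first block of \eqref{M} turns \eqref{bal} into $\sum_j(1+u_j)v_j^2=0$. The error is detected because the state must leave the singular set.

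With two outputs Theorem \ref{T3} fails, and not merely for lack of a certificate.

\begin{example}\label{E3}
({\sl Uniform observability is not enough}). Let $u\in[0,1]$, $y=(x_1,x_2)$ and
\[
\begin{aligned}
D_tx_1&=(1-u)x_3, & D_tx_3&=2x_3+x_4,\\
D_tx_2&=ux_4, & D_tx_4&=x_3+2x_4 .
\end{aligned}
\]
If $y\equiv0$ on an interval, then $x_3x_4\equiv0$, and differentiating gives $x_3^2+x_4^2\equiv0$. So this bilinear system is uniformly observable. Let $b_3,b_4$ be the third and fourth basis vectors. The ensemble $\{(1,b_3),(0,b_4)\}$ is balanced, so $\ker C$ is blind over $x=0$.

In fact no locally bounded input-independent gain $K(t)$ makes $D_te=(A(u)-K(t)C)e$ stable uniformly in the input. Fix $T>0$ and let $|b|_t$ be the supremum of $|e(T)|$ over all inputs, when $e(t)=b$. This is a norm. Using $u=1$ on $[t,t+h]$ and $Cb_3=0$, we get
\[
|b_3|_t\ge(1+2h)|b_3|_{t+h}-h|b_4|_{t+h}-O(h^2).
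\]
The input $u=0$ gives the same inequality with $b_3$ and $b_4$ exchanged. Adding, iterating and letting $h\to0$ yields $|b_3|_0+|b_4|_0\ge2e^T$.\fin
\end{example}

\subsection{Global observers}\label{S44}

Consider now a system
\begin{equation}\label{lpv}
D_tx=\Phi(t,x),\qquad y=C(s(t))x,
\end{equation}
where $s(\cdot)$ is a measured, absolutely continuous signal with values in $\X$. The known map $\Phi$ is measurable and locally bounded in $t$, and $C^1$ in $x$.

\textbf{\emph{Assumption G}}: For almost every $t$ and every $x\in\R^n$ there is $u\in\U$ such that $D_ts(t)=F(s(t),u)$ and $\frac{\partial\Phi}{\partial x}(t,x)=A(s(t),u)$.\fin

\begin{theorem}\label{T4}
Under Assumptions A and G, if the error model has no blind bundle, then for each $\lambda\ge2$ the observer
\[
D_t\widehat x=\Phi(t,\widehat x)+K_\lambda(s)\,(y-C(s)\widehat x),
\]
with $K_\lambda$ and $\nu$ from Theorem \ref{T1}, satisfies $|e(t)|\le\lambda^{\nu/2}e^{-\lambda t}|e(0)|$ for all $t\ge0$ and all $x(0),\widehat x(0)\in\R^n$.

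For $l=0$ the gain is constant. In this case the absence of a blind bundle is also necessary for constant matrices $P\in{\mathbb S}_+(n)$ and $K_\lambda$ satisfying \eqref{lmi} to exist for every $\lambda$.\fin
\end{theorem}

\textbf{\emph{Example}} \emph{\ref{E1}} \textbf{\emph{(cont'ed)}}. For every $R$, system \eqref{ex1} has global constant-gain observers of every rate. They come from two asymptotic symmetries, and one linear dilation cannot do the same, even for $\varphi=0$.

To be precise, let $z$ be linear coordinates, two of which span the space $Y$ of output covectors. Suppose that under $t_\gp=e^\gp t$, $(z_\gp)_i=e^{-\gp r_i}z_i$ each matrix $A(u)$, $|u|\le R$, tends to a limit $A_\infty(u)$. We claim that $(C,A_\infty(0))$ is not detectable.

Define the weight of a covector as the largest $r_i$ among the coordinates it involves. Convergence means that $A(u)$ raises weights by at most one, and $A_\infty(u)$ is the part which raises them by exactly one. So $A_\infty(0)$ is nilpotent, and detectability would mean observability. The restriction of $A(0)$ to $Y$ has rank one, so that of $A_\infty(0)$ has rank at most one.

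Observability would therefore give a coordinate $c\in Y$, of weight $r$, such that the covectors $cA_\infty(0)^k$, $k\ge1$, span the two-dimensional quotient by $Y$. They are homogeneous of distinct weights $r+k$. Hence the covectors of weight at most $r+1$ span at most a line in this quotient. But $c=a\,dx_1+b\,dx_2$ with $a\ne0$, because $cA(0)\ne0$. The covectors $cA(u)=a\,dx_3+u(a\,dx_4-b\,dx_3)$ have weight at most $r+1$ and span the whole quotient, a contradiction.\fin

\section{Conclusions}

For analytic systems on compact subanalytic sets, iterated asymptotic symmetries produce local high-gain observers whenever tunable observers with smooth input-independent Lyapunov functions exist at all. The only obstruction is a blind bundle. With one output, affine inputs and a convex input set, it reduces to a loss of uniform infinitesimal observability. Two questions remain open: a multi-output characterization which allows nonsmooth Lyapunov functions, and the additional conditions needed for semiglobal convergence outside the setting of Theorem \ref{T4}.

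\appendices
\section{Proofs of the main results}

\emph{Proof of Proposition \ref{P1}}. Let $\N$ be a linear set whose base $\B$ has dimension $d$. By (D3), $\N$ is a bundle over some $S_0$, open in $\B$, with $\dim(\B\setminus S_0)<d$.

A union of balanced ensembles is balanced, so one ensemble spans $\Hd_s$. Apply Carath\'eodory's theorem for cones to the pairs $(Mv_jv_j^\top,v_jv_j^\top)$, absorbing the weights into the $v_j$. This bounds the size of the ensemble independently of $s$. It preserves \eqref{bal} and $\sum_jv_jv_j^\top$, hence also the span. Thus $\Hd_s$ is definable by (D1), and (D2) selects a spanning ensemble. A second use of (D3) gives $S$ as in step (i).

The set $\N'$ produced by step (iii) is closed. Indeed $S$ is open in $\B$, $\N'$ is a bundle over $S$, and elsewhere $\N'$ agrees with the closed set $\N\supset\N'$.

Let $r\in\{1,\dots,n\}$ be the largest integer for which $\{s:\dim\N_s\ge r\}$ has dimension $d$. On each component of $S$ the rank of $\N$ is at most $r$, and step (iii) lowers it. So $\{s:\dim\N'_s\ge r\}\subset\B\setminus S$. Either the new base is empty or the pair $(d,r)$ decreases lexicographically, and there are $n(l+1)$ such pairs.\fin

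\medskip
The next lemma turns one step of the iteration into a correction of the metric.

\begin{lemma}\label{L1}
Let $\N'$ be obtained from $\N$ by step (iii), and let $\delta(s,v)=\dist((s,v),\N')$. For every small $\varepsilon>0$ there is a $C^3$ field $Q$ of symmetric matrices on $\R^l$, with $Q\ge-\varepsilon I$ and $\|Q\|_{C^2}\le\poly(1/\varepsilon)$, such that
\begin{equation}\label{Q}
v^\top Q(s)v=0,\qquad L_u(v^\top Qv)\le\varepsilon-\delta(s,v)
\end{equation}
for all $u\in\U$ and $(s,v)\in\N$ with $|v|=1$.\fin
\end{lemma}

\emph{Proof}. Let $O$ be the set of points near which the nearest-point map $\pi$ onto $\B$ is single-valued, $S$-valued and $C^3$. This set is open and definable. It contains $S$, by the tubular neighborhood theorem and because $S$ is open in $\B$. Also $O\cap\B=S$. Define $G$ and $M$ on $O$ by \eqref{G}, and put
\[
S_\varepsilon=\{s\in\B:\ \delta(s,v)\ge\varepsilon\text{ for some unit }v\in\N_s\}.
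\]
This is a definable family of compact sets. They lie in $S$, since $\N'=\N$ outside $S$. If $S_\varepsilon$ is empty, take $Q=0$.

{\sl Step 1: a multiplier at each point}. Fix $s\in S$. Let $Z$ be the convex hull of the pairs $(M(s,u)vv^\top,\delta(s,v))$ with $u\in\U$ and $v\in\N_s$, $|v|=1$. It is compact. A convex combination whose first component vanishes defines a balanced ensemble. Its vectors lie in $\Hd_s=\N'_s$, so its second component vanishes too.

Hence $Z$ is strictly separated from $\{0\}\times[\varepsilon/4,+\infty)$: there are a matrix $\beta$ and $a\ge0$ with ${\rm tr}(\beta z_1)+az_2<a\varepsilon/4$ for $(z_1,z_2)\in Z$. Take $\alpha=\beta/(2a)$ if $a>0$, and a large positive multiple of $\beta$ if $a=0$. Then
\begin{equation}\label{alpha}
2v^\top\alpha M(s,u)v+\delta(s,v)<\varepsilon/2
\end{equation}
for all $u\in\U$ and all unit $v\in\N_s$.

By continuity the same $\alpha$ works at nearby points of $S$. So the infimum of the norms of the matrices satisfying \eqref{alpha} is bounded on the compact set $S_\varepsilon$. Its supremum over $S_\varepsilon$ is a definable function of $\varepsilon$. By (D4), at each $s\in S_\varepsilon$ we can choose $\|\alpha\|\le\poly(1/\varepsilon)$.

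{\sl Step 2: a polynomial radius of validity}. Let $h_0=\frac12\min\{1,\dist(S_\varepsilon,\R^l\setminus O)\}$. The closed $h_0$-neighborhood of $S_\varepsilon$ is a compact subset of $O$. By (D4), $1/h_0$ and the derivatives of $G$ up to order two on this neighborhood are bounded by $\poly(1/\varepsilon)$.

Let $s'\in S_\varepsilon$ and $s\in\B$ with $|s-s'|\le h\le h_0$. Then $s\in S$, and both $\Pi$ and $M$ vary by at most $\poly(1/\varepsilon)h$ between $s'$ and $s$. In particular, for $h$ small, every unit vector of $\N_s$ is within $\poly(1/\varepsilon)h$ of a unit vector of $\N_{s'}$. Since $\delta$ is $1$-Lipschitz, we can fix $h$, with $1/h\le\poly(1/\varepsilon)$, such that the multiplier chosen at $s'$ satisfies \eqref{alpha} at $s$ with $\varepsilon$ in place of $\varepsilon/2$.

{\sl Step 3: patching}. Rescale a fixed periodic smooth partition of unity on $\R^l$ so that its supports have diameter at most $h$. Keep the functions $\chi_i$ whose support contains a point $s_i\in S_\varepsilon$. Let $\alpha_i$ be the multiplier at $s_i$, and set $\alpha=\sum_i\chi_i\alpha_i$ and $\vartheta=\sum_i\chi_i$. Then $\alpha$ has compact support in $O$, $0\le\vartheta\le1$, and $\vartheta=1$ on $S_\varepsilon$. Define $Q$ by
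\[
v^\top Qv=2v^\top\alpha Gv+\varepsilon^{-1}|\alpha Gv|^2
\]
on $O$, and $Q=0$ elsewhere. Completing the square gives $Q\ge-\varepsilon I$. The bounds above give $\|Q\|_{C^2}\le\poly(1/\varepsilon)$.

Let $s\in S$ and let $v\in\N_s$ be a unit vector. Since $Gv=0$, we have $v^\top Qv=0$ and
\[
L_u(v^\top Qv)=2v^\top\alpha Mv\le\vartheta(s)\,(\varepsilon-\delta(s,v)).
\]
No derivative of $\alpha$ appears here. If $s\in S_\varepsilon$ then $\vartheta(s)=1$, and otherwise $\varepsilon-\delta(s,v)>0$. In both cases \eqref{Q} follows. Finally, if $s\in\B\setminus S$, then $Q=0$ near $s$ and $\delta(s,v)=0$, so \eqref{Q} holds as well.\fin

\medskip
\emph{Proof of Theorem \ref{T1}}.

{\sl Part 1: construction}. Suppose that the iteration reaches $\X\times\{0\}$. We prove by backward induction on $k$ that, for each $\lambda\ge1$, there is a $C^3$ map $P\ge I$ on $\R^l$ with $\|P\|_{C^2}\le\poly(\lambda)$ and
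\begin{equation}\label{W}
W_P:=L_u(v^\top Pv)+2\lambda v^\top Pv\le-|v|^2\quad\text{on }\N^k
\end{equation}
for all $u\in\U$. For the last set take $P=I$.

Suppose that $P'$ works for $\N^{k+1}$. On ${\rm conv}(\X)\times\{|v|\le2\}$ the function $W_{P'}+|v|^2$ is Lipschitz in $(s,v)$, uniformly in $u$, with a constant $\Lambda=\poly(\lambda)$. We may take $\Lambda$ larger than any fixed number. The set $\N^{k+1}$ contains $\X\times\{0\}$, so for $s\in\X$ and $|v|=1$ its nearest point $(s',v')$ to $(s,v)$ has $|v'|\le2$. Therefore
\begin{equation}\label{Wd}
W_{P'}\le-1+\Lambda\,\dist((s,v),\N^{k+1}),\quad s\in\X,\ |v|=1 .
\end{equation}
Apply Lemma \ref{L1} with $\varepsilon=1/(2\Lambda)$, and set $P=2(P'+\Lambda Q)$. Then $P\ge I$ and $\|P\|_{C^2}\le\poly(\lambda)$. On the unit vectors of $\N^k$,
\[
W_P\le2\big(-1+\Lambda\delta+\Lambda(\varepsilon-\delta)\big)=-1 .
\]
Since $W_P$ is quadratic in $v$, this proves \eqref{W}.

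The map $P$ obtained for $k=1$ satisfies, in the same way, \eqref{Wd} with $\N^1$ and some $\Lambda=\poly(\lambda)$. Let $s\in\X$ and $|v|=1$. If $\dist((s,v),\N^1)\le1/\Lambda$ then $W_P\le0$. On the compact set where this distance is at least $1/\Lambda$, we have $W_P\le\Lambda$, and $|C(s)v|$ has a positive minimum. By (D4) the inverse of this minimum is at most $\poly(\lambda)$.

Hence $W_P\le2\rho|Cv|^2$ for all $s\in\X$, $u\in\U$ and $v\in\R^n$, with $\rho=\poly(\lambda)$. This is \eqref{lmi}. For $\lambda\ge2$ all the constants can be absorbed into $\nu$.

{\sl Part 2: obstruction}. Consider a blind bundle with its ensemble $(u_j,v_j)$, and a $(\lambda,\mu)$-metric $P$. On $S$ define
\[
E_j=v_j^\top Pv_j,\qquad E=\sum_jE_j,
\]
and
\begin{gather*}
f_j=F^\parallel(s,u_j(s)),\qquad g_j=F^\perp(s,u_j(s)),\\
w_j=A(s,u_j(s))v_j-\partial_{f_j}v_j .
\end{gather*}
Then
\begin{equation}\label{id}
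L_{u_j}(v^\top Pv)\big|_{v=v_j}=v_j^\top(\partial_{g_j}P)v_j+\partial_{f_j}E_j+2v_j^\top Pw_j .
\end{equation}
The first block of \eqref{bal} says that $\sum_j(g_j)_iv_jv_j^\top=0$ for each $i$. So the first terms in \eqref{id} sum to zero.

Differentiating $\Pi v_j=0$ along $f_j$ gives $\Pi w_j=(\partial_{f_j}\Pi+\Pi A)v_j$. The second block of \eqref{bal} then gives $\sum_j\Pi w_jv_j^\top=0$, and so $\sum_jv_j^\top P\Pi w_j=0$.

The remaining vectors $(I-\Pi)w_j$ lie in $\N_s$. On a compact coordinate ball of $S$ they are combinations of the $v_i$ with bounded coefficients, and $|v_j^\top Pv_i|\le E$. Summing \eqref{id} and using \eqref{metric}, we obtain on this ball
\begin{equation}\label{transport}
\sum_j\partial_{f_j}E_j\le(c_1-2\lambda)E .
\end{equation}
Here and below the constants $c_i$ do not depend on $P$, $\lambda$ or $\mu$.

If $\dim S=0$, the left side of \eqref{transport} is zero, so $\lambda\le c_1/2$. Then \eqref{exp} holds with a small $c$, because $\mu\ge1$.

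If $\dim S>0$, write the ball as $|z|\le1$ and choose $b>2\max_{j,z}|f_j(z)|$. Set
\[
\omega(t,z)=\big(\max\{1-bt-|z|^2,0\}\big)^2,\qquad J(t)=\int\omega E\,dz .
\]
Then $\partial_t\omega+\partial_{f_j}\omega\le0$ for each $j$. Since $E_j\ge0$, integration by parts and \eqref{transport} give, for $t\ge0$,
\begin{align*}
D_tJ&\le-\sum_j\int(\partial_{f_j}\omega)E_j\,dz\\
&=\sum_j\int\omega\,(\partial_{f_j}E_j+E_j\,{\rm div}f_j)\,dz\le(c_2-2\lambda)J .
\end{align*}
Let $T=1/(2b)$. From $I\le P\le\mu^2I$ we get $J(T)\ge c_3>0$ and $J(0)\le c_4\mu^2$. Hence $c_3\le c_4\mu^2e^{(c_2-2\lambda)T}$, which is \eqref{exp}.

{\sl Part 3: conclusion}. If some run of the iteration reaches $\X\times\{0\}$, Part 1 gives metrics which violate \eqref{exp} for large $\lambda$, whatever $c$ and $T$ are. So there is no blind bundle, and by Proposition \ref{P1} every run reaches $\X\times\{0\}$. Otherwise every run finds a blind bundle, and Part 2 applies.\fin

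\medskip
\emph{Proof of Theorem \ref{T2}}. (a)$\Rightarrow$(b). Take $P$ and $K$ from Theorem \ref{T1} for the rate $\lambda+1$, and let $V=e^\top P(x)e$. The gain and its derivative are bounded by $\poly(\lambda)$ within distance one of $\X$. So for $x\in\X$ and $|e|\le1$, $D_te$ differs from $(A-KC)e$ by at most $\poly(\lambda)|e|^2$. By \eqref{lmi},
\[
D_tV\le-2(\lambda+1)V+\poly(\lambda)|e|^3\le-2\lambda V
\]
for $|e|\le r'$, where $1/r'=\poly(\lambda)$. Also $|e|^2\le V\le\mu^2|e|^2$ with $\mu=\poly(\lambda)$. An error with $|e(0)|\le r'/(2\mu)$ therefore never reaches $|e|=r'$ while $x(t)\in\X$, and it satisfies $|e(t)|\le\mu e^{-\lambda t}|e(0)|$. Enlarging $\nu$ gives (b).

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Let $V$ certify $(\lambda,\mu,r)$, and put $P(x)=\frac12\frac{\partial^2V}{\partial e^2}(x,0)$. Near $\X$, $P$ is $C^1$, $I\le P\le\mu^2I$, and both $V$ and $\partial V/\partial e$ vanish at $e=0$. Differentiating $\kappa(x,H(x),u)=0$ gives
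\begin{equation}\label{kap}
\frac{\partial\kappa}{\partial\widehat x}=-\frac{\partial\kappa}{\partial y}\,C\quad\text{at }(x,H(x),u).
\end{equation}
Put $e=hv$, with $v\in\ker C(x)$, in $D_tV\le-2\lambda V$. Divide by $h^2$ and let $h\to0$. By \eqref{kap} the correction drops out, and we obtain \eqref{metric}. So (c) provides $(\lambda_k,\mu_k)$-metrics which contradict \eqref{exp}, and case (II) is excluded.\fin

\medskip
\emph{Proof of Theorem \ref{T3}}.

{\sl Part 1: necessity of observability}. Let $v\not\equiv0$ be a solution with zero output on $[0,\tau]$ and $s(t)\in\X$. It never vanishes. In case (I), \eqref{lmi} gives $|v(\tau)|\le\lambda^{\nu/2}e^{-\lambda\tau}|v(0)|$ for all $\lambda\ge2$, which is impossible.

For the variational model, \eqref{kap} shows that $v$ also solves the linearized error equation of any observer \eqref{obs}. A performance $(\lambda_k,\mu_k,r_k)$, certified or not, then gives $|v(\tau)|\le\mu_ke^{-\lambda_k\tau}|v(0)|$. So (c) without certificates already implies uniform observability.

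It remains to show that a uniformly observable model has no blind bundle. Suppose it has one. By Theorem \ref{T1} we may take the bundle and its ensemble definable.

{\sl Part 2: mean inputs}. For $s\in S$ and a row vector $\theta$ which does not annihilate $\N_s$, let
\[
\bar u(s,\theta)=\frac{\sum_j(\theta v_j)^2u_j}{\sum_j(\theta v_j)^2}.
\]
Let $\Omega(s)\subset\U$ be the convex hull of these points. This is a definable family. By freezing the $\theta$'s and the convex weights, each point of $\Omega(s)$ extends to a local analytic definable selection of $\Omega$.

Since $F$ is affine in $u$, the first block of \eqref{bal} shows that $F(s,u)$ is tangent to $S$ for all $u\in\Omega(s)$. Moreover, for every affine function $g$ of $u$,
\begin{equation}\label{mean}
\sum_jg(u_j)(\theta v_j)^2=g(\bar u(s,\theta))\sum_j(\theta v_j)^2 .
\end{equation}
In particular,
\begin{equation}\label{aff}
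g=0\text{ on }\Omega(s)\ \Longrightarrow\ \sum_jg(u_j)v_jv_j^\top=0 .
\end{equation}

{\sl Part 3: chains}. For an analytic row vector $c$ on $S$, put $\nabla_uc=\partial_{F^\parallel}c+cA$, which is affine in $u$. If $c$ annihilates the bundle, \eqref{bal2} applied to $c\circ\pi$ gives
\begin{equation}\label{bal3}
\sum_j(\nabla_{u_j}c)\,v_jv_j^\top=0 .
\end{equation}
A {\sl chain} is a list $c_1=C,c_2,\dots,c_k$ of analytic definable row vectors, on a nonempty open subset of $S$, with the following properties. They are pointwise independent, they annihilate the bundle, and $\nabla_uc_i\in{\rm span}\{c_1,\dots,c_k\}$ for $i<k$ and $u\in\Omega(s)$.

If $C$ vanished identically on $S$, a local selection of $\Omega$ used as a feedback would give a nonzero solution with zero output. So a chain of length one exists. Since $\N_s\ne0$, all lengths are less than $n$. Take a chain of maximal length $k$. Let ${\mathcal K}_s\supset\N_s$ be the common kernel of its members, and let $m(s,u)$ be the restriction of $\nabla_uc_k$ to ${\mathcal K}_s$.

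Consider a point of the manifold $\{(s,v):v\in{\mathcal K}_s\}$ with $v\ne0$. Near it there can be no smooth feedback $u(s,v)\in\Omega(s)$ with $m(s,u(s,v))v=0$. Indeed the closed-loop vector field would be tangent to this manifold, and an integral curve would contradict uniform observability. This has two consequences.

First, $m(s,\Omega(s))$ lies in a line through the origin for every $s$. Otherwise there are local selections $a,b$ of $\Omega$ and a point at which $m_a:=m(s,a)v>0$ and $m_b:=m(s,b)v<0$. Then $u=(m_ab-m_ba)/(m_a-m_b)$ is a forbidden feedback.

Second, the definable set $\{s:0\in m(s,\Omega(s))\}$ has empty interior, and is therefore nowhere dense. Otherwise (D2) and (D3) give an analytic selection with $m(s,u(s))=0$ on an open set, which is again forbidden.

After shrinking the domain, the convex set $m(s,\Omega(s))$ thus lies in an open half-line from the origin. Take a local selection $a$ of $\Omega$ and set $c_{k+1}=\nabla_{a(s)}c_k$. It is independent of $c_1,\dots,c_k$, and $\nabla_uc_k\in{\rm span}\{c_1,\dots,c_{k+1}\}$ for $u\in\Omega(s)$.

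At a fixed $s$ we can write
\[
m(s,u)=g(u)\,c_{k+1}|_{{\mathcal K}_s}+r(u),
\]
where $g$ and $r$ are affine, with $g>0$ and $r=0$ on $\Omega(s)$. To see this, pick $w\in{\mathcal K}_s$ with $c_{k+1}w=1$ and put $g(u)=m(s,u)w$. Insert this decomposition in \eqref{bal3} for $c_k$. The contribution of $r$ vanishes by \eqref{aff}, applied to each component. Multiplying on the right by $c_{k+1}^\top$ gives
\[
\sum_jg(u_j)(c_{k+1}v_j)^2=0 .
\]
If $c_{k+1}$ did not annihilate $\N_s$, this sum would be positive, by \eqref{mean} with $\theta=c_{k+1}$. So $c_1,\dots,c_{k+1}$ is a chain, which contradicts the maximality of $k$.\fin

\medskip
\emph{Proof of Theorem \ref{T4}}. The error satisfies
\[
D_te=\int_0^1\Big(\frac{\partial\Phi}{\partial x}(t,x+\sigma e)-K_\lambda C\Big)e\,d\sigma .
\]
By Assumption G, for almost every $t$ and each $\sigma$, \eqref{lmi} holds with $F$ replaced by $D_ts(t)$ and $A$ replaced by the Jacobian in the integrand. Integrating over $\sigma$ gives $D_t(e^\top Pe)\le-2\lambda e^\top Pe$. The estimate follows from $I\le P\le\lambda^\nu I$.

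For $l=0$ every blind bundle lies over a point. Any constant $P$ satisfying \eqref{lmi} is, after scaling, a metric of rate $\lambda$. Necessity therefore follows from the last statement of Theorem \ref{T1}.\fin

\end{document}
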